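\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[subsection]

\newcommand{\pim}{\pi_{\mathrm M}}
\newcommand{\pit}{\pi_{\mathrm T}}
\newcommand{\pik}{\pi_{\mathrm K}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\A}{\mathbb A}
\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\markdef}[1]{\underline{\textsl{#1}}}

\title{\scshape Switching Experts with Coins and Cards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Koolen and De Rooij's theorem on the switch distribution: it is generated by a hidden Markov model (HMM) of linear size, and its loss overhead depends on the time of the last switch rather than on the sample size. Both parts follow from one observation about independent coins. To obtain the HMM, we toss the coins in advance. To obtain the loss bound, with exactly the original constants, we read them off a shuffled deck of cards. We also give short self-contained proofs for the forward algorithm and for the other loss bounds stated as theorems in the same paper.
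\end{abstract}

\section{Introduction}
Anyone who consults several forecasters for long enough will find that they take turns at being right. A crude model may do well while data are scarce, only to be overtaken by a richer one later on. We would like to predict almost as well as someone who knew beforehand which \emph{expert} to follow at which time, and to do so with no more effort than it takes to listen to all of them.

In~\cite{kdr08}, Koolen and De Rooij approach this task by placing a prior on sequences of experts and generating that prior with an HMM. Their paper contains several theorems and does not label one as the main theorem. We take it to be their two-part result on the \emph{switch distribution} of Van Erven, Gr\"unwald and De Rooij~\cite{egr07}. For a finite set $\Xi$ of experts, it says the following.
\begin{itemize}
\item \emph{Equivalence.} The switch distribution is generated by an HMM with $O(|\Xi|)$ transitions per outcome, so that $n$ outcomes can be predicted in time $O(n|\Xi|)$.
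\item \emph{Loss bound.} Suppose a competitor cuts the data into $m$ blocks, follows one expert in each, and begins the last block after $t_m$ outcomes. With the standard choice of priors, the switch distribution loses at most
\[
m+m\log|\Xi|+\log\binom{t_m+1}{m}+\log(m!)
\]
bits more than this competitor.
\end{itemize}
Both parts turn on the prior probability of a list of switch times, which is defined as a product of conditional probabilities. The proofs in~\cite{kdr08} are elementary, but each part requires its own calculation with this product. We instead recognise it, once, as the probability that independent coins show heads at the listed times. The equivalence is then a matter of tossing the HMM's coins before it starts. The last two terms of the bound are the code length of a single event: that a shuffled deck of $t_m+1$ cards begins with $m$ given cards in a given order.

The probabilistic ingredients are classical, and come from the theory of records~\cite{renyi62,shorrock72}. Our contribution is their application to the switch distribution, which we have not seen elsewhere. We prove what we need of them.

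\subsection*{Overview}
Section~\ref{sec:es} recalls expert sequence priors and the forward algorithm. Section~\ref{sec:switch} contains the main proof, which consists of Lemma~\ref{lem:coins} and Theorems~\ref{thm:equiv} and~\ref{thm:bound}, and compares it with earlier work. Section~\ref{sec:other} is independent of Section~\ref{sec:switch} and treats the remaining theorems of~\cite{kdr08}.

\section{Expert Sequence Priors and HMMs}\label{sec:es}
The definitions in this section are those of~\cite{kdr08}. The view of expert tracking as averaging over expert sequences goes back to Vovk~\cite{vovk99}.

\paragraph{Notation}
We abbreviate $x_1,\ldots,x_n$ to $x^n$, and likewise for other sequences. Bold symbols are random variables, and $\log$ has base two.

\paragraph{ES-Priors}
Outcomes lie in a countable set. Having seen $x^{i-1}$, expert $\xi\in\Xi$ predicts the next one with a distribution $P_\xi(\cdot\mid x^{i-1})$. An \markdef{expert sequence prior} (ES-prior) is a distribution $\pi$ on infinite sequences of experts. It gives the data probability
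\begin{equation}\label{eq:marg}
P(x^n)=\sum_{\xi^n}\pi(\xi^n)P_{\xi^n}(x^n),
\quad\text{where}\quad
P_{\xi^n}(x^n)=\prod_{i=1}^nP_{\xi_i}(x_i\mid x^{i-1}).
\end{equation}
The \markdef{overhead} of $P$ relative to a competitor $R$ with $R(x^n)>0$ is $\log R(x^n)-\log P(x^n)$. Keeping one term of~\eqref{eq:marg} shows that
\begin{equation}\label{eq:drop}
\log P_{\xi^n}(x^n)-\log P(x^n)\le-\log\pi(\xi^n).
\end{equation}

\paragraph{HMMs}
An HMM $\A$ is a Markov chain on a countable set of states, with transition probabilities $\mathrm P(u\to v)$. Some states are \markdef{productive} and are labelled with an expert; the others are \markdef{silent}. Every infinite run must visit infinitely many productive states. The labels it meets form an expert sequence, whose distribution is the ES-prior of $\A$. Data are generated by letting the $i$th of these experts draw the $i$th outcome. We write $P_\A(x^n,q)$ for the probability that the data begin with $x^n$ and the run visits $q$.

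As in~\cite{kdr08}, we take the HMM to be \markdef{unfolded}: every state is reachable and records its \emph{count}, the number of productive states visited up to and including it. The transition graph is then acyclic. Let $Q_{\{n\}}$ consist of the productive states with count $n$, and let $Q_{[n,n+1]}$ consist of all states with count $n$ together with $Q_{\{n+1\}}$. These sets are assumed finite, so that each round of the following algorithm terminates.

\paragraph{The Forward Algorithm}
The algorithm (see e.g.~\cite{rabiner89}) keeps a table $w$ of weighted states. Initially this is the starting distribution of the chain, restricted to its support. Round $n=1,2,\ldots$ has two phases.
\begin{enumerate}
\item \emph{Propagation.} While the table contains states outside $Q_{\{n\}}$, pick one such state $u$ that cannot be reached from the others. Add $w(u)\mathrm P(u\to v)$ to the weight of each direct successor $v$, entering $v$ in the table if necessary, and remove $u$.
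\item \emph{Loss update.} Multiply the weight of each state by $P_\xi(x_n\mid x^{n-1})$, where $\xi$ is its label.
\end{enumerate}

\begin{theorem}[{\cite[Section 3.5]{kdr08}}]\label{thm:forward}
For $n\ge0$ and $q\in Q_{[n,n+1]}$, the last weight that $q$ holds before loss update $n+1$ is $P_\A(x^n,q)$.
\end{theorem}

\begin{proof}
Let a token make a random run, waiting on each state until the algorithm removes that state. At loss update $i$, let the token's expert draw an outcome, and discard the token unless this is $x_i$. Each operation changes $w$ just as it changes the distribution of the token, so $w(q)$ is always the probability that the token is on $q$. A state is only removed when nothing else in the table can reach it, so the token never arrives at a state after its removal. Hence it is on $q$ at the stated moment exactly if its run visits $q$ and the data begin with $x^n$.
\end{proof}

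In particular, the weights after round $n$ sum to $P(x^n)$, and each transition is processed once.

\section{The Switch Distribution}\label{sec:switch}
The model has three ingredients: a geometric distribution $\pim(m)=\theta^{m-1}(1-\theta)$ on the number of blocks $m\ge1$, where $0\le\theta<1$; a distribution $\pik$ on $\Xi$; and the distribution $\pit$ of an unbounded positive integer $\rv Z$.\footnote{In~\cite{kdr08}, $\pit$ may have mass at zero, but it is only used conditionally on events that exclude zero, so nothing is lost. Unbounded support is needed, there as here, for the conditional probabilities to be defined.} We first give its two descriptions, and then prove the equivalence and the loss bound.

\subsection{Switch HMM}
Let $\sigma_n=\pit(\rv Z=n\mid\rv Z\ge n)$ be the hazard rates of $\pit$. The HMM $\A_\sw$ starts in $\tuple{\mathsf p,0}$ and has transitions
\[
\mathrm P\left(\begin{aligned}
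\tuple{\mathsf p,n}&\to\tuple{\mathsf p_{\mathsf u},n}\\
\tuple{\mathsf p,n}&\to\tuple{\mathsf p_{\mathsf s},n}\\
\tuple{\mathsf p_b,n}&\to\tuple{b,\xi,n+1}\\
\tuple{\mathsf u,\xi,n}&\to\tuple{\mathsf p,n}\\
\tuple{\mathsf u,\xi,n}&\to\tuple{\mathsf u,\xi,n+1}\\
\tuple{\mathsf s,\xi,n}&\to\tuple{\mathsf s,\xi,n+1}
\end{aligned}\right)
=\left(\begin{gathered}
\theta\\ 1-\theta\\ \pik(\xi)\\ \sigma_n\\ 1-\sigma_n\\ 1
\end{gathered}\right),
\]
where $b\in\{\mathsf u,\mathsf s\}$. The productive states are the $\tuple{b,\xi,n}$, with label $\xi$. Thus each visit to a state $\tuple{\mathsf p,n}$ opens a block, for which the HMM picks a \markdef{band} $b$ and an expert. A block in the unstable band $\mathsf u$ that has reached outcome $n$ ends there with probability $\sigma_n$. A block in the stable band $\mathsf s$ never ends.

\subsection{Switch Prior}
\begin{definition}
A \markdef{switch parameter} $\tuple{t^m,k^m}$ consists of $m\ge1$ integers $0=t_1<\dots<t_m$ and $m$ experts. It stands for the sequence $\xi(t^m,k^m)$ in which $k_i$ takes over after $t_i$ outcomes and $k_m$ continues forever. The \markdef{switch prior} is
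\begin{equation}\label{eq:prior}
\pi_\sw(t^m,k^m)=\pim(m)\,\rho(t^m)\prod_{i=1}^m\pik(k_i),
\end{equation}
where
\[
\rho(t^m)=\prod_{i=2}^m\pit(\rv Z=t_i\mid\rv Z>t_{i-1}).
\]
It induces an ES-prior through the map $\xi$, and hence by~\eqref{eq:marg} a distribution $P_\sw$ on data, the \markdef{switch distribution}.
\end{definition}

The next lemma is all we need to know about $\rho$.

\begin{lemma}\label{lem:coins}
Toss independent coins at times $1,2,\ldots$, biased so that the time of the first head has distribution $\pit$. Put $\rv t_1=0$ and let $\rv t_2<\rv t_3<\cdots$ be the times of the heads. These are almost surely all finite, and $\Pr(\rv t^m=t^m)=\rho(t^m)$.
\end{lemma}

\begin{proof}
The time of the first head after $s$ is independent of the first $s$ tosses. Whatever they showed, it is therefore distributed as it is when they all show tails, namely as $\pit(\cdot\mid\rv Z>s)$. Apply this with $s=t_1,t_2,\ldots$ in turn.
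\end{proof}

This is a form of Shorrock's observation~\cite{shorrock72} that different integers occur independently as record values of a discrete i.i.d.\ sequence.

\subsection{Equivalence}
\begin{theorem}[{\cite[Section 5.1.3]{kdr08}}]\label{thm:equiv}
The HMM $\A_\sw$ and the switch prior $\pi_\sw$ induce the same ES-prior.
\end{theorem}

\begin{proof}
Make all random choices beforehand, independently: for each $i\ge1$ a band $\rv b_i$, equal to $\mathsf u$ with probability $\theta$, and an expert $\rv k_i\sim\pik$; and for each $n\ge1$ a coin that shows heads with probability $\sigma_n$. Use $\rv b_i$ and $\rv k_i$ for block $i$, and end an unstable block at the next head. No choice is consulted twice, so this is a run of $\A_\sw$.

The run produces $\xi(\rv t^{\rv m},\rv k^{\rv m})$, where $\rv m\sim\pim$ is the first $i$ with $\rv b_i=\mathsf s$. The time of the first head has the same hazard rates as $\pit$, and hence has distribution $\pit$. By Lemma~\ref{lem:coins} and independence, $\tuple{\rv t^{\rv m},\rv k^{\rv m}}$ has distribution~\eqref{eq:prior}.
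\end{proof}

Since $\A_\sw$ has $O(|\Xi|)$ transitions per outcome, the forward algorithm computes $P_\sw(x^n)$ in time $O(n|\Xi|)$.

In~\cite{kdr08}, the equivalence is proved by constructing an injection from switch parameters into infinite runs, checking that a diagram of three maps commutes, and multiplying out the transition probabilities along each run in the image. Above, the parameter and the run are functions of the same random choices, so there are no measures on different spaces to be matched. In~\cite[Theorem 14]{egr08}, Van Erven, Gr\"unwald and De Rooij give a separate correctness proof for the algorithm. It also allows the set of experts to grow, a case we do not consider.

\subsection{A Loss Bound}
For the loss bound we apply Lemma~\ref{lem:coins} to coins that come from a deck of cards.

\begin{theorem}[{\cite[Section 5.1.4]{kdr08}}]\label{thm:bound}
Take $\pim(m)=2^{-m}$, $\pit(t)=1/(t(t+1))$ and uniform $\pik$. On any data $x^n$, the overhead of $P_\sw$ relative to any $\xi(t^m,k^m)$, and in particular the best one with $m$ blocks, is at most
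\[
m+m\log|\Xi|+\log\binom{t_m+1}{m}+\log(m!).
\]
\end{theorem}

\begin{proof}
Start a deck with card $0$, and at each time $t=1,2,\ldots$ insert card $t$ in one of the $t+1$ possible places, uniformly and independently. At every stage all orders of the deck are equally likely. Say that time $t$ shows heads if card $t$ goes on top. The first head occurs at time $t$ exactly if the deck then begins with $t,0$. This has probability $1/((t+1)t)$, so Lemma~\ref{lem:coins} applies.

Suppose that at time $t_m$ the deck begins with $t_m,\ldots,t_2,0$. Insertions preserve relative order, so each of $t_2,\ldots,t_m$ went on top, and the other cards, which lie below card $0$, did not. Thus $\rv t^m=t^m$, and
\[
\rho(t^m)\ \ge\ \Pr\bigl(\text{the deck at time $t_m$ begins with }t_m,\ldots,t_1\bigr)
\ =\ \frac1{\binom{t_m+1}{m}\,m!}.
\]
The other factors in~\eqref{eq:prior} are $2^{-m}$ and $|\Xi|^{-m}$. Now use~\eqref{eq:drop}.
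\end{proof}

\begin{example}
Let $t^3=\tuple{0,2,4}$. Of the $120$ orders of five cards, three show heads exactly at times $2$ and $4$. From the top they read $42013$, $42031$ and $42301$, so $\rho(t^3)=1/40$. The proof counts the first two and obtains $1/60$.\hfill$\Diamond$
\end{example}

The proof in~\cite{kdr08} also starts from~\eqref{eq:drop}. It then sums the tail of $\pit$ to find the conditional probabilities, telescopes a sum over the blocks, maximises over $t_2,\ldots,t_{m-1}$, and converts the result to factorials. The deck replaces these four calculations by one inclusion of events. It also explains the form of the answer: the binomial coefficient pays for which cards are on top, and $m!$ pays for their order.

The heads in our proof are the record times of a random ordering, studied by R\'enyi~\cite{renyi62}, and shuffling by random insertion is familiar from e.g.~\cite{ad86}. Later work analyses related models that use a decreasing switching rate~\cite{veness12,kdr13}. For example, Veness et al.\ omit the stable band and bound the overhead by $m(\log|\Xi|+\log n)$~\cite[Theorem 1]{veness12}. That bound grows with $n$ even after the last switch, so it does not give Theorem~\ref{thm:bound}.

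\section{Other Models}\label{sec:other}
Three theorems of~\cite{kdr08} remain: two loss bounds and a comparison of bounds. We simplify the proof of the first, record the second, and correct a constant in the third.

\subsection{Universal Elementwise Mixtures}
The elementwise mixture $P_{\mathrm{mix},\alpha}$ draws a fresh expert from a distribution $\alpha$ for each outcome. Averaging over $\alpha$ with the $(\frac12,\ldots,\frac12)$-Dirichlet prior gives $P_{\mathrm{umix}}$. Write $d=|\Xi|$ and $(a)_r=a(a+1)\cdots(a+r-1)$, and let $n_\xi$ count the occurrences of $\xi$ in $\xi^n$. By Dirichlet's integral, the two ES-priors are
\[
\pi_{\mathrm{mix},\alpha}(\xi^n)=\prod_\xi\alpha(\xi)^{n_\xi}
\quad\text{and}\quad
\pi_{\mathrm{umix}}(\xi^n)=\frac{\prod_\xi(1/2)_{n_\xi}}{(d/2)_n},
\]
where $0^0=1$. The second is the Krichevsky--Trofimov distribution~\cite{kt81}.

\begin{theorem}[{\cite[Section 4.1.1]{kdr08}}]
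There is a constant $c$, depending only on $d$, such that for all $n\ge1$, $x^n$ and $\alpha$, the overhead of $P_{\mathrm{umix}}$ relative to $P_{\mathrm{mix},\alpha}$ is at most $\frac{d-1}2\log\frac n\pi+c$.
\end{theorem}

\begin{proof}
By concavity, $\ln(i-\frac12)\ge\int_{i-1}^i\ln y\,\mathrm dy$. Summing over $i=1,\ldots,r$ gives
\[
(1/2)_r\ \ge\ (r/e)^r\ =\ \max_{\lambda\ge0}\lambda^re^{-\lambda}.
\]
Take $r=n_\xi$ and $\lambda=n\alpha(\xi)$, and multiply over $\xi$ to find
\[
\pi_{\mathrm{mix},\alpha}(\xi^n)\ \le\ (d/2)_n\,(e/n)^n\,\pi_{\mathrm{umix}}(\xi^n).
\]
By~\eqref{eq:marg} the same inequality holds between the probabilities of $x^n$. By Stirling's formula, $(d/2)_n(e/n)^n\sim n^{(d-1)/2}\sqrt{2\pi}/\Gamma(d/2)$.
\end{proof}

Comparing the two mixtures term by term is Cover and Ordentlich's method for universal portfolios~\cite{co96}. The proof in~\cite{kdr08} uses the log sum inequality for this step, and cites Xie and Barron~\cite{xb00} for the estimate on the priors. Their finer analysis is only needed if one wants the best value of $c$.

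\subsection{Run-length Model}
In this model the blocks have independent lengths and independent, uniformly chosen experts. Length $\delta$ is required to have probability at least $2^{-\phi(\delta)}$, where $\phi(\delta)=\log\delta+2\log\log(\delta+1)+3$. By~\eqref{eq:drop} and concavity of $\phi$, the overhead relative to any $\xi^n$ with block lengths $\delta_1,\ldots,\delta_m$ is at most
\begin{equation}\label{eq:rl}
m\log|\Xi|+\sum_{i=1}^m\phi(\delta_i)\ \le\ m\bigl(\log|\Xi|+\phi(n/m)\bigr).
\end{equation}
This is the bound of~\cite[Section 5.2.2]{kdr08} with essentially its original proof, and we claim no simplification. We have only applied Jensen's inequality to $\phi$ instead of to the actual code lengths, which need not be concave.

\paragraph{Comparison}
For $t_m+1=n$, the bound of Theorem~\ref{thm:bound} minus the right-hand side of~\eqref{eq:rl} equals
\[
m\log\frac{g\,m}{4\bigl(\log(n/m+1)\bigr)^2},
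\quad\text{where}\quad
g=\prod_{i=0}^{m-1}\Bigl(1-\frac in\Bigr)^{1/m}.
\]
Let $\varepsilon>0$ be fixed and $n$ large. If $m\le(4-\varepsilon)(\log n)^2$, the difference is negative, because $g\le1$ and $\log(n/m+1)\sim\log n$. If $m\ge(4+\varepsilon)(\log n)^2$, it is positive: now $\log(n/m+1)\le\log n$, while $g\ge1-n^{-1/2}$ for $m\le\sqrt n$, and $g\ge(n!)^{1/n}/n\ge1/e$ for larger $m$. This recovers the comparison in~\cite[Section 5.2.2]{kdr08}, except that the condition $m=\Omega((\log n)^2)$ given there needs a sufficiently large implied constant. The threshold is four.

\section{Conclusion}
The switch times of the switch distribution are the heads in a sequence of independent coin tosses. Tossing these coins in advance identifies the switch HMM with the switch prior. For the standard prior on switch times they can be read off a shuffled deck, and the loss bound then follows by looking at the top $m$ cards. Both arguments are self-contained and give the original statements in full.

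\end{document}
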